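# Which Scale Does the Straight Through Estimator Pick? A 7/24 law for wide binary networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling a binary neuron changes neither the network nor its loss, but it does change the clipped Straight Through Estimator (STE). Training therefore selects a scale for every neuron. We ask which scales are selected in a wide network, and how close they bring it to the true minimum.

We study population training of a one-hidden-layer convolutional network with trainable offsets, squared loss and i.i.d. patches. The teacher applies a smooth function $f$, with $f'>0$, to one coordinate of each patch. This coordinate has a smooth positive density $p$ on a compact interval and is independent of the remaining coordinates, which are bounded and centered.

At large width, the centered clipped STE has exactly one fixed point whose filters are aligned with the teacher and whose clipping windows reach no neighboring threshold. There each window extends over asymptotically $3/4$ of the adjacent cells. The thresholds have density proportional to $p^{1/3}(f')^{7/24}$, whereas the optimal density is proportional to $p^{1/3}(f')^{2/3}$. The selected scale thus cancels the leading bias caused by the input distribution, but not the bias caused by the teacher. The loss of this fixed point divided by the global minimum has an explicit limit, which equals one if and only if $f$ is affine. Under an explicit inequality on $p$ and $f$ the fixed point is locally attracting, and the limit can then still be arbitrarily large. For given $p$ and $f$, a two-level surrogate has a locally attracting fixed point with limit as close to one as desired.

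## 1 Introduction

A binary activation has zero derivative almost everywhere. The STE replaces this derivative by a surrogate in the backward pass (Bengio et al. (2013)). A standard surrogate is the indicator of $[-1,1]$ (Hubara et al. (2017)), which we call the *centered clipped STE*. Since the surrogate gradient is biased, its fixed points need not be minima of the loss.

Gongyo & Ishikawa (2022) pointed out that clipping breaks the scale symmetry of a binary neuron, so that the bias may vanish at one particular scale. They verified this for one filter without offset, Gaussian input and a ReLU teacher. In that model rotation symmetry leaves one equation for one unknown scale.

When many neurons share the task of approximating a smooth teacher, the scale has more to do. Each neuron must also place its threshold, which adds an equation but no further symmetry. Is the scale that the STE picks the one that puts the thresholds in the right places?

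### 1.1 Main contribution

In Sec. 2 we prove a sum rule for general data. Whenever the output layer is stationary, the radial component of a compactly supported STE gradient vanishes at some scale.

In Sec. 3 we solve the wide network for the data described in the abstract (Assumption A). We call a network *aligned* if its filters point along the teacher, and *separated* if no clipping window extends past a neighboring threshold.

1. With trainable offsets, the identity, ReLU and one-sided clipped ReLU STEs have no aligned fixed point at any width (Proposition 3).
2. For a class of even surrogates that includes the centered clipped STE, there is exactly one separated aligned fixed point at large width. Its threshold density is proportional to $p^{1/3}(f')^{2/3-\nu}$, where $\nu>0$ depends only on the surrogate. We compute the limit of its loss divided by the global minimum (Theorem 1).
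3. Under an explicit inequality on $p$, $f$ and $\nu$, this fixed point attracts nearby parameters, aligned or not, when all layers use one small learning rate (Theorem 2).
4. For a ReLU teacher, the centered clipped STE has an asymptotically optimal fixed point for every such input density (Theorem 3).

The exponent $1/3$ is the optimal one, and it results from the scale selection. The term that would spoil it is proportional to the radial STE gradient.

### 1.2 Related works

Yin et al. (2019) proved convergence of STE training for one filter, Gaussian input and a binary teacher. Long et al. (2021) treated classification, and Jeong et al. (2025) gave sample complexity bounds for Gaussian input and planted binary weights. Ichikawa et al. (2025) computed high-dimensional STE dynamics for a quantized linear model. Eamaz (2026, 2027) analyzed wide networks on fixed grids, including exact fitting and comparisons with the best last layer on the initial features. We instead follow the learned thresholds and compare with the minimum over all parameters. We know of no earlier determination of this limiting ratio, or of the threshold density, for an STE. Thresholds are trained with STE variants in practice (Liu et al. (2022)).

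Our benchmark is classical: the optimal scalar quantizer (Lloyd (1982)) and its one-third power law (Panter & Dite (1951); Graf & Luschgy (2000)). The idea of describing a biased learning rule by the exponent of its level density comes from Kohonen maps (Ritter & Schulten (1986); Ritter (1991)). The cancellation of the input density resembles the design adaptivity of local linear regression (Fan (1992)). Kunin et al. (2020) studied broken symmetries in the training of smooth networks.

### 1.3 Notations

$|\cdot|$ and $\|\cdot\|$ denote Euclidean norms, and $|J|$ is the length of an interval $J$. The step function is $\sigma(x)=1_{x>0}$. The width is $K$, and $N=K+1$. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the data and the surrogate, but not on $K$ or on the neuron.

## 2 General discussion on the scale picked by an STE

### 2.1 Preliminaries

The input consists of patches $z_1,\dots,z_m\in\mathbb R^n$, and the network is

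$$
y=v_0+\sum_{i=1}^m\sum_{j=1}^K v_{ij}\,\sigma(X_{ij}),\qquad X_{ij}=z_i\cdot w_j-b_j .
$$

Put $\omega_j=(w_j,b_j)$ and $v=(v_0,(v_{ij}))$. The network is invariant under $\omega_j\to k\omega_j$ for $k>0$. The population loss is $L=\mathbb E[\ell(y;y^*)]$, and we write $\ell'=\partial\ell/\partial y$. We assume that $L$ may be differentiated in $v$ under the expectation.

### 2.2 Back-propagation and a sum rule

Replacing $\sigma'$ by a surrogate $h$ gives the STE gradient and the iteration

$$
g_j=\mathbb E\Big[\ell'\sum_i v_{ij}\,h(X_{ij})\,(z_i,-1)\Big],\qquad
v\leftarrow v-\eta\,\partial_vL,\quad \omega_j\leftarrow\omega_j-\eta\,g_j . \tag{1}
$$

A *fixed point* is a parameter at which $\partial_vL=0$ and every $g_j=0$.

**Proposition 1 (sum rule).** *Let $h$ be bounded, piecewise continuous and compactly supported. Suppose that $\mathbb E[|\ell'|(1+|z_i|)]<\infty$ and that $X_{ij}$ has no atoms, for every $i$. Let $\varrho_j(k)$ be $\omega_j\cdot g_j$ with $g_j$ evaluated after replacing $\omega_j$ by $k\omega_j$. If $\partial_vL=0$, then*

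$$
\int_0^\infty\varrho_j(k)\,dk=0,
$$

*and $\varrho_j(k)=0$ for some $k>0$.*

*Proof.* By scale invariance, $\ell'$ does not depend on $k$. Hence $\varrho_j(k)=\sum_iv_{ij}\mathbb E[\ell'X_{ij}h(kX_{ij})]$, which is continuous by dominated convergence. Let $h_+$ and $h_-$ be the integrals of $h$ over the positive and negative half-lines. For $x\ne0$,

$$
\int_0^\infty x\,h(kx)\,dk=(h_++h_-)\sigma(x)-h_- .
$$

By Fubini's theorem, $\int_0^\infty\varrho_j=\sum_iv_{ij}[(h_++h_-)\partial_{v_{ij}}L-h_-\partial_{v_0}L]=0$. ∎

For the one-sided clipped ReLU we have $h_-=0$, so the proof also applies without offsets. Thus the zero crossing hoped for by Gongyo & Ishikawa (2022) always occurs in the radial direction. We now turn to its effect on the other directions.

## 3 Wide CNN with binary activation: labels generated by a non-quantized network

**Assumption A.** The patches are i.i.d. and have the form $z_i=s_iu+\xi_i$, with $|u|=1$.

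- The scalar $s_i$ has a positive $C^\infty$ density $p$ on a compact interval $I=[s_L,s_R]$.
- The vector $\xi_i\perp u$ is independent of $s_i$, bounded and centered, with positive definite covariance on $u^\perp$.
- The labels are $y^*=\sum_iv_i^*f(s_i)$, with $|v^*|=1$, $f\in C^\infty(I)$ and $f'>0$.
- The loss is $\ell=\frac12(y-y^*)^2$.

### 3.1 Population loss and its true minimum

Let $L_{\min}$ be the infimum of $L$ over all parameters. Let $\mathcal D_N$ be the least mean squared error of an approximation to $f(s)$, $s\sim p$, that takes at most $N$ values.

**Proposition 2.** *We have $L_{\min}=\frac12\mathcal D_N$, and*

$$
L_{\min}=\frac{1+o(1)}{24N^2}\Big(\int_I(pf'^2)^{1/3}\Big)^3 . \tag{2}
$$

*Both statements also hold for $f(s)=\max(s,0)$ when $s_L<0<s_R$.*

*Proof.* Condition on all the $\xi_i$. Then $y=v_0+\sum_i\phi_i(s_i)$, where each $\phi_i$ takes at most $N$ values. By independence,

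$$
\mathbb E[(y-y^*)^2\mid\xi]\ge\sum_i\operatorname{Var}\big(\phi_i(s_i)-v_i^*f(s_i)\big)\ge\mathcal D_N .
$$

Conversely, an optimal quantizer has intervals as cells and has error of mean zero. Since $f$ is monotone, filters parallel to $u$ realize it on every patch and attain equality.

For a bounded real random variable whose absolutely continuous part has density $\pi$, we have $N^2\mathcal D_N\to\frac1{12}(\int\pi^{1/3})^3$ (Graf & Luschgy (2000), Theorem 6.2). A change of variables gives (2). ∎

We write $\lambda_*$ for the probability density on $I$ proportional to $p^{1/3}(f')^{2/3}$. It is the optimal threshold density.

### 3.2 STE gradient

A network is **aligned** if

$$
w_j=u/a_j,\qquad b_j=\tau_j/a_j,\qquad a_j>0,\qquad s_L=\tau_0<\tau_1<\dots<\tau_N=s_R .
$$

The thresholds $\tau_j$ cut $I$ into cells $I_j=[\tau_j,\tau_{j+1}]$, $0\le j\le K$. The network is **separated** if in addition $a_j\le\min(|I_{j-1}|,|I_j|)$ for all $j$.

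Let $q$ be the step function whose value $q_j$ on $I_j$ is $\mathbb E[f(s)\mid s\in I_j]$. Put $e=q-f$ and $d_j=q_j-q_{j-1}>0$. The residual $\sum_iv_i^*e(s_i)$ is orthogonal to every feature, and the features are linearly independent. So the unique solution of $\partial_vL=0$ is

$$
v_{ij}=v_i^*d_j,\qquad v_0=q_0\sum_iv_i^*,\qquad\text{with}\qquad L=\frac12\int_Ie^2p .
$$

Since $\mathbb E\,e(s)=0$ and $\mathbb E\,\xi_i=0$, the STE gradient there is

$$
g_j=d_j\big((\tau_jG_j^0+G_j^1)u,\,-G_j^0\big),\qquad
G_j^k=\int_Ie(s)(s-\tau_j)^k\,h\Big(\frac{s-\tau_j}{a_j}\Big)p(s)\,ds . \tag{3}
$$

The aligned fixed points are therefore the solutions of $G_j^0=G_j^1=0$ for all $j$. The second equation is the radial one, because $\omega_j\cdot g_j=d_jG_j^1/a_j$.

#### 3.2.1 Identity, ReLU and one-sided clipped ReLU STEs

**Proposition 3.** *Under Assumption A, if $h$ is the indicator of $\mathbb R$, of $(0,\infty)$ or of $(0,r)$, there is no aligned fixed point for any $K\ge1$.*

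*Proof.* Put $R(s)=\int_{s_L}^se\,p$. On each cell, $e$ is strictly decreasing with mean zero. So $R$ vanishes at all the $\tau_j$ and is positive elsewhere in $I$.

The integrals in (3) run over an interval $[s',s'']$ with $s'\in\{s_L,\tau_j\}$. Hence

$$
G_j^0=R(s''),\qquad G_j^1=(s''-\tau_j)R(s'')-\int_{s'}^{s''}R .
$$

If the first vanishes, the second is negative. ∎

#### 3.2.2 Centered STEs

Put $M_k=\int_0^1t^kh(t)\,dt$. We call $h$ **admissible** if it is even, nonnegative, bounded, piecewise continuous and zero outside $[-1,1]$, and if $0<M_1<2M_2$. Define

$$
\theta_*=\frac{M_1}{2M_2}\in(0,1),\qquad \nu=\frac{M_1^2}{2M_0M_2}\in\Big(0,\frac12\Big],\qquad
\lambda=\frac{p^{1/3}(f')^{2/3-\nu}}{\int_Ip^{1/3}(f')^{2/3-\nu}},
$$

and $\Lambda(s)=\int_{s_L}^s\lambda$. The centered clipped STE is admissible, with

$$
\theta_*=\tfrac34,\qquad\nu=\tfrac38,\qquad\tfrac23-\nu=\tfrac7{24}.
$$

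**Theorem 1 (selected scales and thresholds).** *Suppose that Assumption A holds and that $h$ is admissible. For all large $K$ there is exactly one separated aligned fixed point. Uniformly in $j$, it satisfies*

$$
\Lambda(\tau_j)=\frac jN+O(N^{-1}),\qquad |I_j|=\frac{1+O(N^{-1})}{N\lambda(\tau_j)},\qquad \frac{a_j}{|I_j|}=\theta_*+O(N^{-1}).
$$

*Its loss $L_{\rm STE}$ satisfies*

$$
\lim_{K\to\infty}\frac{L_{\rm STE}}{L_{\min}}=\rho:=\Big(\int_I(f')^{2\nu}\lambda_*\Big)\Big(\int_I(f')^{-\nu}\lambda_*\Big)^2 . \tag{4}
$$

*We have $\rho\ge1$, with equality if and only if $f$ is affine.*

In particular, $|w_j|\sim N\lambda(\tau_j)/\theta_*$. The latent norms grow linearly with the width and record the local density of thresholds.

The mechanism can be read from one expansion, derived in Appendix A.1. Suppose the thresholds locally have density $\tilde\lambda$, and a window extends over a fraction $\theta<1$ of the adjacent cells. To leading order, and up to positive factors,

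$$
G^1\propto M_1-2\theta M_2,
$$

$$
G^0\propto M_0\Big(\frac{p'}{6p}+\frac{f''}{3f'}-\frac{\tilde\lambda'}{2\tilde\lambda}\Big)
+\theta\,(M_1-2\theta M_2)\frac{p'}{p}-\theta^2M_2\frac{f''}{f'} .
$$

The first term of $G^0$ vanishes for $\tilde\lambda=\lambda_*$. The other two are the bias of the STE. The bias from the input density is a multiple of the radial gradient, so scale selection removes it. The bias from the curvature of the teacher remains.

The next result shows that this fixed point can be reached by training. Define

$$
\Gamma^2=\int_I\Big[\frac23\frac{p'}{p}+\Big(\frac13+\nu\Big)\frac{f''}{f'}\Big]^2\frac{\Lambda(1-\Lambda)}{\lambda}\,ds .
$$

**Theorem 2 (local attraction).** *In the setting of Theorem 1, suppose that*

$$
\nu(1+\Gamma)^2<2 . \tag{5}
$$

*For all large $K$ there is $\eta_0(K)>0$ with the following property. For $0<\eta<\eta_0(K)$, iteration (1) converges geometrically to the fixed point of Theorem 1 from a neighborhood of it in the full parameter space.*

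For the centered clipped STE, (5) reads $\Gamma<4/\sqrt3-1\approx1.309$.

The ReLU teacher is affine wherever it is not constant, and it turns out to be a favorable case.

**Theorem 3 (ReLU teacher).** *In Assumption A, replace $f$ by $\max(s,0)$, with $s_L<0<s_R$. For all large $K$, the centered clipped STE has a separated aligned fixed point, and these fixed points can be chosen so that $L_{\rm STE}/L_{\min}\to1$.*

The three theorems are proved in Appendix A.

## 4 Examples

The first three examples use the centered clipped STE. For them we use $\Gamma\le\|\chi\|_\infty/\sqrt6$, where $\chi$ is the bracket in the definition of $\Gamma$ divided by $\lambda$.

**Linear teacher.** Here $\rho=1$ for every $p$. For the standard Gaussian truncated to $[-1,1]$, we have $\lambda\ge e^{-1/6}/2$, so $\Gamma<0.65$. The asymptotically optimal fixed point is attracting.

**Tanh teacher.** Take $f=\tanh$ and $p$ uniform on $[-1,1]$. Then $\lambda\ge\frac12(\cosh1)^{-7/12}$, so $\Gamma<1.14$. The fixed point is attracting, and $\rho>1$.

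**Arbitrarily poor attractors.** On $[0,1]$ take $f=e^{16\beta s}$ and $p\propto e^{-17\beta s}$, with $\beta>0$. Then $\Gamma=0$, so the fixed point is attracting for every $\beta$. However,

$$
\lambda\propto e^{-\beta s},\qquad\lambda_*\propto e^{5\beta s},\qquad \rho=\int\frac{\lambda_*^3}{\lambda^2}\sim\frac{125}{17}e^{2\beta}\quad(\beta\to\infty).
$$

The STE concentrates its neurons at the wrong end of the interval.

**A nearly optimal STE.** Since $\nu>0$, no admissible surrogate has $\rho=1$ for a non-affine teacher. One can come arbitrarily close. For $0<\varepsilon<1/2$, let

$$
h_\varepsilon=1_{[-1,1]}+\varepsilon^{-3}\,1_{[-\varepsilon^2,\varepsilon^2]} .
$$

Then $M_0=1+1/\varepsilon$, $M_1=(1+\varepsilon)/2$ and $M_2=(1+\varepsilon^3)/3$. Therefore

$$
\theta_*=\frac3{4(1-\varepsilon+\varepsilon^2)}<1,\qquad \nu=\frac{\varepsilon\theta_*}2<\frac\varepsilon2 .
$$

Hoeffding's lemma, applied to $\log f'$ in both factors of (4), gives

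$$
\log\rho\le\frac3{16}\,\varepsilon^2\Big(\log\frac{\max f'}{\min f'}\Big)^2 .
$$

Moreover, $\Gamma$ stays bounded as $\nu\to0$, so (5) holds for small $\varepsilon$. Thus, for any data satisfying Assumption A and any small $\varepsilon$, sufficiently wide networks have an attracting fixed point within a factor $1+O(\varepsilon^2)$ of the global minimum. The wide part of $h_\varepsilon$ sets the scale, and the narrow part places the threshold.

## 5 Summary

Under Assumption A, the separated aligned fixed point of an admissible STE has a scale that cancels the leading bias from the input density. The bias from the curvature of the teacher survives at infinite width. For the centered clipped STE it turns the optimal exponent $2/3$ into $7/24$.

We have not classified unaligned or non-separated fixed points. Nor have we proved convergence from a random initialization or with stochastic gradients. Condition (5) is only sufficient, and Theorem 3 makes no stability claim. Untruncated Gaussian input would need a separate analysis of the tails.

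## References

- Y. Bengio, N. Léonard, A. Courville (2013). Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.
- A. Eamaz (2026). Threshold kernels: how discrete jumps govern dense low-bit training. arXiv:2612.38260.
- A. Eamaz (2027). What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
- J. Fan (1992). Design-adaptive nonparametric regression. *JASA* 87.
- S. Gongyo, K. Ishikawa (2022). Proper straight through estimator: breaking symmetry promotes convergence to true minimum. Preprint.
- S. Graf, H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Springer LNM 1730.
- I. Hubara, M. Courbariaux, D. Soudry, R. El-Yaniv, Y. Bengio (2017). Quantized neural networks. *JMLR* 18.
- Y. Ichikawa, S. Kashiwamura, A. Sakata (2025). High-dimensional learning dynamics of quantized models with straight-through estimator. arXiv:2510.10693.
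- H. Jeong, J. Xin, P. Yin (2025). Beyond discreteness: sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka (2020). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. arXiv:2012.04728.
- Z. Liu, K.-T. Cheng, D. Huang, E. Xing, Z. Shen (2022). Nonuniform-to-uniform quantization. *CVPR*.
- S. Lloyd (1982). Least squares quantization in PCM. *IEEE Trans. Inf. Theory* 28.
- Z. Long, P. Yin, J. Xin (2021). Learning quantized neural nets by coarse gradient method for nonlinear classification. arXiv:2011.11256.
- P. Panter, W. Dite (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* 39.
- H. Ritter (1991). Asymptotic level density for a class of vector quantization processes. *IEEE Trans. Neural Netw.* 2.
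- H. Ritter, K. Schulten (1986). On the stationary state of Kohonen's self-organizing sensory mapping. *Biol. Cybern.* 54.
- P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi, J. Xin (2019). Understanding straight-through estimator in training activation quantized neural nets. *ICLR*.

## A Derivation of Sec. 3

### A.1 Equations of one neuron

Extend $p$ and $f$ smoothly to a neighborhood of $I$, keeping $p,f'>0$. Put

$$
A=\frac{f''}{f'},\qquad B=\frac{p'}p,\qquad \gamma=\frac{\lambda'}\lambda=\frac B3+\Big(\frac23-\nu\Big)A .
$$

Let $x_j=\Lambda(\tau_j)$, and call $\mu_j=x_{j+1}-x_j$ the mass of the cell $I_j$. Fix a neuron $j$ and drop its index. Describe it by $x=x_j$ and

$$
D=\frac{\mu_j+\mu_{j-1}}2,\qquad \kappa=\frac{\mu_j-\mu_{j-1}}{2D},\qquad \Delta=\frac D{\lambda(\tau)},\qquad\theta=\frac a\Delta .
$$

Functions written without an argument are evaluated at $\tau$.

The right and left cells have lengths $\Delta l_+$ and $\Delta l_-$. Expanding $\Lambda^{-1}$ gives

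$$
l_\pm=(1\pm\kappa)\mp\tfrac12\gamma\Delta(1\pm\kappa)^2+O(D^2).
$$

Rescale the teacher and the density:

$$
F(t)=\frac{f(\tau+\Delta t)-f(\tau)}{\Delta f'(\tau)}=t+\tfrac12A\Delta t^2+O(D^2),
$$

$$
P(t)=\frac{p(\tau+\Delta t)}{p(\tau)}=1+B\Delta t+O(D^2).
$$

The rescaled levels of the two cells are

$$
Q_\pm=\frac{\int_0^1(FP)(\pm l_\pm t)\,dt}{\int_0^1P(\pm l_\pm t)\,dt}
=\pm\frac{l_\pm}2+\Delta l_\pm^2\Big(\frac A6+\frac B{12}\Big)+O(D^2).
$$

If $\theta\le\min l_\pm$, substituting $s=\tau\pm at$ in (3) gives

$$
G^k=pf'\,\Delta\,a^{k+1}H^k, \tag{6}
$$

where

$$
H^k=\int_0^1h(t)\,t^k\Big\{[Q_+-F(\theta t)]P(\theta t)+(-1)^k[Q_--F(-\theta t)]P(-\theta t)\Big\}dt .
$$

These formulas define $H^k$ as a smooth function of $(x,D,\kappa,\theta)$ for $x\in[0,1]$, small $|D|$ and bounded $\kappa,\theta$. This includes $D=0$. No smoothness of $h$ is needed.

At $D=0$ we have $Q_\pm=\pm(1\pm\kappa)/2$. At $\kappa=0$ we have

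$$
Q_++Q_-=\Delta\Big(\frac A3+\frac B6-\frac\gamma2\Big)+O(D^2),\qquad Q_+-Q_-=1+O(D).
$$

It follows that

$$
H^0=M_0\kappa+DJ(x,\theta)+D\kappa\,E_1+D^2E_2,\qquad H^1=M_1-2\theta M_2+D\,E_3, \tag{7}
$$

where $E_1,E_2,E_3$ are smooth and

$$
\lambda J=M_0\Big(\frac A3+\frac B6-\frac\gamma2\Big)+B\theta(M_1-2\theta M_2)-A\theta^2M_2 .
$$

We have $M_1=2\theta_*M_2$ and $\theta_*^2M_2=\nu M_0/2$. With the formula for $\gamma$, these give

$$
J(x,\theta_*)=0,\qquad \partial_\theta J(x,\theta_*)=-M_1(A+B)/\lambda\qquad\text{for all }x. \tag{8}
$$

**Lemma 1.** *There are $D_0>0$ and smooth functions $\hat\kappa(x,D)$ and $\hat\theta(x,D)$ with the following property. A neuron with $D\le D_0$ is separated and satisfies $G^0=G^1=0$ if and only if $(\kappa,\theta)=(\hat\kappa,\hat\theta)$. In that case the separation is strict. Moreover, $\hat\theta=\theta_*+O(D)$, and $\hat\kappa/D^2$ is smooth.*

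*Proof.* For small $D$, a separated neuron has $(\kappa,\theta)\in[-1,1]\times[0,2]$. At $D=0$ the only zero of $(H^0,H^1)$ in this box is $(0,\theta_*)$. The Jacobian there is $\operatorname{diag}(M_0,-2M_2)$.

By compactness and the implicit function theorem, there is exactly one zero in the box for small $|D|$, and it is smooth in $(x,D)$. By (7) and (8), $\partial_D\hat\kappa(x,0)=0$. Since $\theta_*<1$, this zero has $\theta<\min l_\pm$ for small $D$. So (6) applies in both directions. ∎

**Lemma 2.** *A separated neuron with $G^0=0$ has $c\le\mu_j/\mu_{j-1}\le C$.*

*Proof.* Let $l$ and $r$ be the lengths of the left and right cells. Since $p$ and $f'$ are bounded above and below,

$$
q_j-f(\tau)\le Cr,\qquad f(\tau)-q_{j-1}\ge cl .
$$

On the window, $|f(s)-f(\tau)|\le Ca\le Cr$. So $e\le Cr$ on the right half of the window, and $e\le Cr-cl$ on the left half.

The two halves have comparable weight in (3), because $h$ is even and nonnegative. Hence $G^0<0$ if $l/r$ exceeds a constant. Symmetrically, $G^0>0$ if $r/l$ exceeds a constant. Finally, masses are comparable to lengths. ∎

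### A.2 Proof of Theorem 1

Put $\mathcal E(x,D)=2D\hat\kappa(x,D)$. By Lemma 1,

$$
|\mathcal E|+|\partial_x\mathcal E|\le CD^3,\qquad|\partial_D\mathcal E|\le CD^2 .
$$

When all $D_j\le D_0$, the separated fixed points correspond exactly to the solutions of

$$
\mu_j-\mu_{j-1}=\mathcal E(x_j,D_j)\quad(1\le j\le K),\qquad\sum_{j=0}^K\mu_j=1 . \tag{9}
$$

The scales are then given by $\theta_j=\hat\theta(x_j,D_j)$.

*All cells are small.* At any separated fixed point, some cell has $\mu_{j_0}\le1/N$. Suppose a cell has mass at most $2/N$. By Lemma 2, a neuron at its boundary has $D\le C/N\le D_0$. By Lemma 1, the mass of the next cell differs by at most $CN^{-3}$.

Induction outward from $j_0$ shows that, for large $N$, all masses are within $CN^{-2}$ of $\mu_{j_0}$. Since they sum to one,

$$
\mu_j=N^{-1}+O(N^{-2}). \tag{10}
$$

*Existence and uniqueness.* Consider the vectors $\mu$ with sum one and $\max_j|\mu_j-1/N|\le1/(2N)$. Let $T\mu$ be the vector with sum one whose successive differences are the right-hand sides $\mathcal E(x_j,D_j)$ of (9). Then

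$$
\|T\mu-N^{-1}\mathbf 1\|_\infty\le CN^{-2}.
$$

For two such vectors, $|x_j-x_j'|\le N\|\mu-\mu'\|_\infty$ and $|D_j-D_j'|\le\|\mu-\mu'\|_\infty$. Therefore

$$
\|T\mu-T\mu'\|_\infty\le CN\,(N^{-3}N+N^{-2})\,\|\mu-\mu'\|_\infty\le CN^{-1}\|\mu-\mu'\|_\infty .
$$

For large $N$, the map $T$ is a contraction of this set into itself. By (10), its fixed point is the only separated aligned fixed point. The estimates for $\tau_j$, $|I_j|$ and $a_j$ follow from (10) and Lemma 1.

*The loss.* On each cell,

$$
\int_{I_j}e^2p=\tfrac1{12}(pf'^2)(\tau_j)\,|I_j|^3\,(1+O(N^{-1})).
$$

Summing over the cells gives

$$
L_{\rm STE}=\frac{1+O(N^{-1})}{24N^2}\int_I\frac{pf'^2}{\lambda^2}.
$$

By (2), the ratio to $L_{\min}$ tends to $\int\lambda_*^3/\lambda^2$. Substituting $\lambda=\lambda_*(f')^{-\nu}/\int\lambda_*(f')^{-\nu}$ gives (4). Jensen's inequality for $U\mapsto U^{-2}$, with $U=(f')^{-\nu}$, gives $\rho\ge1$. Equality holds exactly when $f'$ is constant. ∎

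### A.3 Proof of Theorem 2

Near the fixed point, and conditionally on the bounded $\xi_i$, the thresholds depend smoothly on the parameters and stay strictly separated. After the substitution used for (6), the vector field in (1) is seen to be smooth.

It suffices to show that all eigenvalues of the linearized flow $\dot v=-\partial_vL$, $\dot\omega_j=-g_j$ have negative real part. The linearization of (1) then has spectral radius below one for small $\eta$.

The subspace on which all $w_j$ are parallel to $u$ is invariant, since $\mathbb E\xi_i=0$. So the Jacobian is block triangular, and we treat its two diagonal blocks separately.

#### A.3.1 Directions orthogonal to the teacher

Add a small $w_j^\perp\perp u$ to each filter. In patch $i$, threshold $j$ moves to $\tau_j-a_j\xi_i\cdot w_j^\perp$.

Consider the term of $g_j^\perp$ that comes from patch $i$. The residual of any other patch contributes a product of two expectations, each of which vanishes at the fixed point. This contribution is therefore of second order. By strict separation, the other thresholds of patch $i$ do not enter window $j$. To first order,

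$$
g_j^\perp=-d_ja_j\,\tilde G_j'\,\operatorname{Cov}(\xi)\,w_j^\perp,\qquad
\tilde G_j'=\int(-f'p+e\,p')(s)\;h\Big(\frac{s-\tau_j}{a_j}\Big)ds .
$$

Here $\tilde G_j'$ is the derivative of $G_j^0$ in $\tau_j$ with the levels and $a_j$ held fixed. Since $e=O(1/N)$, it is negative for large $N$. This block is stable.

#### A.3.2 Thresholds and scales

Use the coordinates $Y_j=(\tau_j,\log a_j)$ and $\zeta=v-v^{\rm opt}(\tau)$, where $v^{\rm opt}$ is the stationary output layer of Sec. 3.2. Let $\Sigma$ be the Gram matrix of the features at the fixed point. Let $\delta y$ be the change of output caused by $\zeta$, and put

$$
\mathcal Z^2=\mathbb E(\delta y)^2=\zeta^T\Sigma\zeta .
$$

By (3) and the chain rule, the linearized flow is

$$
\delta\dot Y_j=a_jd_j\,\Pi_j\begin{pmatrix}\delta G_j^0+r_j^0\\ \delta G_j^1+r_j^1\end{pmatrix},\qquad
\Pi_j=\begin{pmatrix}1+\tau_j^2&\tau_j\\ \tau_j&1\end{pmatrix}, \tag{11}
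$$

$$
\dot\zeta=-\Sigma\zeta-(\partial_\tau v^{\rm opt})\,\delta\dot\tau . \tag{12}
$$

Here $\delta G_j^k$ is the variation of (3) with the output layer kept stationary, and

$$
r_j^k=\sum_iv_i^*\,\mathbb E\big[\delta y\,(s_i-\tau_j)^kh(X_{ij})\big].
$$

Variations of the prefactors $v_{ij}$ do not contribute, because they multiply $v_i^*G_j^k=0$. Each window has probability $O(1/N)$, and each point lies in at most two windows. So the Cauchy–Schwarz inequality gives

$$
\|r^k\|\le CN^{-1/2}\mathcal Z . \tag{13}
$$

Introduce the variables

$$
\psi_j=\lambda(\tau_j)\,\delta\tau_j\quad(\psi_0=\psi_N=0),\qquad \alpha_j=\delta\log a_j,\qquad\varphi_j=N(\psi_{j+1}-\psi_j),
$$

$$
\bar\varphi_j=\tfrac12(\varphi_{j-1}+\varphi_j),\qquad\vartheta_j=\alpha_j-\bar\varphi_j+(\gamma/\lambda)\psi_j .
$$

Put $\mathcal N^2=\|\varphi\|^2+\|\vartheta\|^2$ and $n_j=|\psi_j|+|\varphi_{j-1}|+|\varphi_j|+|\vartheta_j|$.

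Since $\sum_l\varphi_l=0$, we have $\psi_j=N^{-1}\sum_l\varphi_l(1_{l<j}-j/N)$. Hence

$$
\psi_j^2\le\frac1N\,\frac jN\Big(1-\frac jN\Big)\|\varphi\|^2 . \tag{14}
$$

In particular, $\|\psi\|$, $\|\alpha\|$ and $\|(n_j)\|$ are at most $C\mathcal N$, and $\mathcal N$ is a norm on $\delta Y$.

At the fixed point, $ND=1+O(1/N)$, $\kappa=O(N^{-2})$ and $\theta=\theta_*+O(1/N)$. Differentiating the definitions of A.1 gives $\delta x=\psi_j$ and

$$
\delta D=\frac{\bar\varphi_j}N,\qquad
\delta\kappa=\frac{\varphi_j-\varphi_{j-1}}{2ND}+O\Big(\frac{n_j}{N^2}\Big),\qquad
\delta\theta=\theta_*\vartheta_j+O\Big(\frac{n_j}N\Big).
$$

By (7) and (8), the partial derivatives at the fixed point are as follows.

| | $\partial_x$ | $\partial_D$ | $\partial_\kappa$ | $\partial_\theta$ |
|---|---|---|---|---|
| $H^0$ | $O(N^{-2})$ | $O(N^{-1})$ | $M_0+O(N^{-1})$ | $-M_1(A+B)/(\lambda N)+O(N^{-2})$ |
| $H^1$ | $O(N^{-1})$ | $O(1)$ | $O(N^{-1})$ | $-2M_2+O(N^{-1})$ |

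Define positive weights of order $N^3$ by

$$
\Omega_j=\frac{N^2D\,\lambda}{pf'\,\Delta\,a\;\partial_\kappa H^0}.
$$

Since $H^k=0$ at the fixed point, (6) gives $\delta G^k=pf'\Delta a^{k+1}\delta H^k$. Using $M_1\theta_*/M_0=\nu$, we obtain

$$
\frac{\Omega_j}\lambda\,\delta G_j^0=\frac N2(\varphi_j-\varphi_{j-1})-\nu\frac{A+B}\lambda\vartheta_j+O\Big(\frac{n_j}N\Big),\qquad
\Omega_j\,\delta G_j^1=-\nu\vartheta_j+O\Big(\frac{n_j}N\Big). \tag{15}
$$

Consider the positive definite form

$$
W=\frac12\sum_j\frac{\Omega_j}{a_jd_j}\,\delta Y_j^T\,\Pi_j^{-1}\,\delta Y_j .
$$

By (11),

$$
\dot W=\sum_j\Omega_j\big[\delta\tau_j(\delta G_j^0+r_j^0)+\alpha_j(\delta G_j^1+r_j^1)\big].
$$

Insert (13) and (15), and sum by parts. With $\chi=(A+B-\gamma)/\lambda$, the function used in Sec. 4, this gives

$$
\dot W\le-\tfrac12\|\varphi\|^2-\nu\|\vartheta\|^2-\nu\langle\vartheta,\bar\varphi+\chi\psi\rangle+CN^{-1}\mathcal N^2+CN^{5/2}\mathcal N\mathcal Z .
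$$

We have $\|\bar\varphi\|\le\|\varphi\|$. By (14) and a Riemann sum in $x=\Lambda(s)$, we also have $\|\chi\psi\|\le(\Gamma+o(1))\|\varphi\|$. The form

$$
\tfrac12\|\varphi\|^2+\nu\|\vartheta\|^2-\nu(1+\Gamma)\|\varphi\|\|\vartheta\|
$$

is positive definite under (5). So for large $N$,

$$
\dot W\le-c\,\mathcal N^2+CN^{5/2}\mathcal N\mathcal Z . \tag{16}
$$

#### A.3.3 The output layer

Write $\delta y=\zeta_0+\sum_i\phi_i(s_i)$, where $\phi_i$ takes the value $\phi_{ij}$ on $I_j$ and $\phi_{i0}=0$. Then $\mathcal Z^2=(\mathbb E\,\delta y)^2+\sum_i\operatorname{Var}\phi_i$. Every cell has probability at least $c/N$, so

$$
\sum_{i,j}(\phi_{ij}-\mathbb E\phi_i)^2\le CN\mathcal Z^2 .
$$

Since $\zeta_{ij}=\phi_{ij}-\phi_{i,j-1}$ and $\zeta_0=\mathbb E\,\delta y+\sum_i(\phi_{i0}-\mathbb E\phi_i)$, it follows that $|\zeta|\le CN^{1/2}\mathcal Z$.

Each level $q_j$ depends only on $\tau_j$ and $\tau_{j+1}$. Its derivatives are bounded: for example,

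$$
\frac{\partial q_j}{\partial\tau_{j+1}}=\frac{p(\tau_{j+1})\,(f(\tau_{j+1})-q_j)}{\int_{I_j}p}=O(1).
$$

Hence $\|\partial_\tau v^{\rm opt}\|\le C$. By (11), (13), (15) and $a_jd_j=O(N^{-2})$,

$$
\|\delta\dot\tau\|\le CN^{-4}\mathcal N+CN^{-5/2}\mathcal Z .
$$

For large $N$, equation (12) therefore gives

$$
\frac{d}{dt}\frac{|\zeta|^2}2\le-\frac12\mathcal Z^2+CN^{-7/2}\mathcal N\mathcal Z .
$$

Combining this with (16),

$$
\frac d{dt}\Big(W+\frac{N^6}2|\zeta|^2\Big)\le-c\,\mathcal N^2-\frac{N^6}2\mathcal Z^2+CN^{5/2}\mathcal N\mathcal Z .
$$

The right-hand side is negative definite for large $N$, because $N^5=o(N^6)$. So the second block is also stable. ∎

### A.4 Proof of Theorem 3

For $t\in[0,s_R/2]$, apply Theorem 1 on $[t,s_R]$ with $K-1$ neurons, the teacher $f(s)=s$ and the renormalized density $p$. Label the resulting neurons $2,\dots,K$. The constants in A.1 and A.2 are uniform in $t$, and the contraction depends continuously on $t$. So these neurons depend continuously on $t$.

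Set $\tau_1=t$. The equations of neurons $2,\dots,K$ involve only cells to the right of $t$, so they hold in the full problem. It remains to choose $t$ and $a_1$.

Put

$$
\Delta=\frac{\int_0^{s_R}p^{1/3}}{K\,p(0)^{1/3}},\qquad t=T\Delta,\qquad a_1=\theta\Delta,
$$

with $(T,\theta)$ in a small closed disc around $(2/5,4/5)$. Uniformly on this disc,

$$
\tau_2-t=\Delta+o(\Delta),\qquad q_1=t+\tfrac12\Delta+o(\Delta),\qquad q_0=O(\Delta^2).
$$

In particular, the first neuron is separated. Its residual at $s=t+\Delta x$, divided by $\Delta$, converges to $\frac12-x$ for $0<x\le\theta$ and to $-\max(T+x,0)$ for $-\theta\le x<0$. Since $T<\theta$, we get, uniformly on the disc,

$$
\frac{G_1^0}{p(0)\Delta^2}\to\frac{\theta-\theta^2-T^2}2,\qquad
\frac{G_1^1}{p(0)\Delta^3}\to\frac{\theta^2}4-\frac{\theta^3}3+\frac{T^3}6 .
$$

The limiting map vanishes at $(2/5,4/5)$, where its Jacobian determinant is $3/25$. It therefore has nonzero Brouwer degree on a small enough disc. For large $K$, the continuous map $(G_1^0,G_1^1)$ thus has a zero in the disc, which gives a separated aligned fixed point.

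The leftmost cell contributes at most $\frac12\int_0^ts^2p=O(K^{-3})$ to the loss. By A.2, the other cells contribute

$$
\frac{1+o(1)}{24K^2}\Big(\int_0^{s_R}p^{1/3}\Big)^3 .
$$

By Proposition 2, this is $(1+o(1))L_{\min}$. ∎
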